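\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\textbf{The least error of the fast multipole method over all M2L matrices for scattering problems in 2-D}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurate the fast multipole method (FMM) for the 2-D Helmholtz kernel can be when its multipole-to-local (M2L) matrix is chosen freely, while all other steps remain those of Graf's addition theorem truncated at order $p$. For a square source box of side $2$, wave number $k$ and all large $p\ge k$, we determine the least worst-case error up to a power of $p$, uniformly in $k$ and in the depth of the tree. For bounded $k$ the best convergence factor is $0.3919\ldots$ for equal boxes, and $0.5792\ldots$ when the target box is one level finer. As $k\to\infty$ there is a threshold at $p/k=1.3214\ldots$, below the circumradius $\sqrt2$ of the usual truncation rule. For a fixed ratio above the threshold the least error is exponentially small, although ratios below $\sqrt2$ require exponentially large matrix entries. For a fixed ratio between $1$ and the threshold, it is at least $4/5$ of the error of the zero matrix. The main tool is a Bernstein--Walsh theorem for Bessel functions on convex sets that is uniform in the wave number.
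\end{abstract}

\section{Introduction}
The fast multipole method (FMM) for scattering in 2-D goes back to Rokhlin \cite{Rok}. It represents the sources in a box by $2p+1$ multipole moments, passes them up a quadtree (M2M), converts them into a local expansion in a separated box (M2L), and passes that expansion down the tree (L2L). Every step truncates Graf's addition theorem, and the truncation number $p$ governs both cost and accuracy. We scale lengths so that the source box has side $2$, and write $k$ for the wave number.

The truncation errors were estimated by Amini and Profit \cite{AP} and, for the whole chain of translations, by Meng \cite{Meng}. Meng's bound has convergence factor $0.6009$ for equal boxes and $0.7071$ when the target box is one level finer. It requires $p$ to be at least $k$ times the distance between the centers. The same factors appear in the recent wideband analysis of Xia, Wang, Liu and Wang \cite{Xia}. For the Laplace kernel and equal boxes the factor $1/2$ is known, see Refs.~\cite{Pet,WK}. At high frequency the usual rule takes $p$ larger than $k$ times the circumradius of the box, here $\sqrt2k$, by a margin of order $k^{1/3}$ \cite{Chew}. Counting degrees of freedom along the perimeter \cite{Bucci} suggests the smaller value $4k/\pi$, but for expansions adapted to the box. These results leave open what accuracy the ordinary moments can deliver.

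The question is related to best approximation by the functions $J_n(kr)e^{\ii n\theta}$, $|n|\le p$. For fixed $k$, Vekua's transform carries the classical Bernstein--Walsh theory of polynomials \cite{Walsh} over to these functions, see Refs.~\cite{Mel,MHP}. The constants of the transform depend on $k$, and this approach does not give the exact exponent when $p$ and $k$ are comparable.

The aim of this paper is to find how far Meng's bound can be improved by the choice of the M2L matrix. We measure the error in exact arithmetic, in the worst case over source and target positions. For all large $p\ge k$ we prove upper and lower bounds that differ by a power of $p$, with an exponent given by elliptic integrals. For bounded $k$ the two factors above become $0.3919\ldots$ and $0.5792\ldots$, and no matrices do better. For large $k$ the critical truncation number is $1.3214\ldots k$, strictly between $4k/\pi$ and $\sqrt2k$.

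Section 2 defines the least error. Section 3 solves the approximation problem on an arbitrary convex body, for all $p$ and $k$, in terms of an obstacle problem. Section 4 transfers the result to the translation chain, solves the obstacle problem for the square, and constructs sources that defeat every matrix below the threshold.

\section{Error of the FMM with an arbitrary M2L matrix}
We identify $\mathbb{R}^2$ with $\CC$, write $H_n=H_n^{(1)}$, and put
$$\cJ_n(y)=J_n(k|y|)e^{-\ii n\arg y},\qquad \cH_n(x)=H_n(k|x|)e^{\ii n\arg x}.$$
Graf's theorem and the generating function of $J_n$ \cite{DLMF} read
\begin{gather}
H_0(k|x-y|)=\sum_{n\in\mathbb Z}\cH_n(x)\cJ_n(y),\qquad |y|<|x|,\label{graf}\\
e_y(w):=\exp\Big(\frac k2\Big(\bar yw-\frac yw\Big)\Big)=\sum_{n\in\mathbb Z}\cJ_n(y)w^n.\label{gen}
\end{gather}
Let $\bJ(y)=(\cJ_n(y))_{n\in\mathbb Z}$ and let $W_z$ be convolution with $\bJ(z)$. By \eqref{gen}, $\bJ(y+z)=W_z\bJ(y)$. The operator $W_z$ is unitary on $\ell^2$, because $|e_z|=1$ on the unit circle. Let $P$ be truncation to $|n|\le p$.

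The source box is $S=[-1,1]^2$. A target box is $B=x_c+\sigma S$ with $\sigma=1$ or $\sigma=1/2$, and we put $D=1+2\sigma$. For $D=3$ the possible target boxes are the $40$ squares of side $2$ that tile $7S\setminus3S$. For $D=2$ they are the $20$ squares of side $1$ that tile $3S\setminus2S$. We denote these families of closed squares by $\mathcal B_D$. They are the two cases considered in Ref.~\cite{Meng}.

Let $S$ and $B$ be subdivided by arbitrary finite quadtrees. Suppose that $y\in S$ lies in nested boxes with centers $0=z_0,z_1,\ldots,z_l$, the last box being a leaf. For a unit source at $y$, the multipole expansion and the M2M translations produce the moments
$$\bM_S(y)=PW_{z_1-z_0}P\cdots PW_{z_l-z_{l-1}}P\bJ(y-z_l).$$
Define $\bM_B(x)$ in the same way, starting from $z_0=x_c$. The L2L translation is the transpose of the M2M translation. Hence the FMM with M2L matrix $T=(T_{mn})_{|m|,|n|\le p}$ has the error
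$$E(B,T)=\sup_{x\in B,\ y\in S}\big|H_0(k|x-y|)-\bM_B(x)^{\mathsf T}\,T\,\bM_S(y)\big|.$$
This is also the largest error for sources of total absolute strength one. The standard choice is $T_{mn}=(-1)^m\cH_{m+n}(x_c)$. We study the least error
$$\cE_D(p,k)=\max_{B\in\mathcal B_D}\ \inf_T E(B,T).$$
When neither box is subdivided, so that $\bM_S(y)=P\bJ(y)$ and $\bM_B(x)=P\bJ(x-x_c)$, we write $E_0(B,T)$ for $E(B,T)$.

Let $\mathcal P_p=\operatorname{span}\{\cJ_n:|n|\le p\}$. For a compact set $K$ and a set $X$ at positive distance from it, put
$$d_p(K,X)=\sup_{x\in X}\ \min_{v\in\mathcal P_p}\ \max_{y\in K}\big|H_0(k|x-y|)-v(y)\big|.$$
For a complex measure $\mu$ of compact support and total variation $\|\mu\|$, let
\begin{gather*}
M_n(\mu)=\int\cJ_n\,\dd\mu,\qquad u_\mu(x)=\int H_0(k|x-y|)\,\dd\mu(y),\\
F_\mu(w)=\int e_y(w)\,\dd\mu(y)=\sum_nM_n(\mu)w^n.
\end{gather*}
By the Hahn--Banach theorem,
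\begin{equation}\label{dual}
d_p(K,X)=\sup_{x\in X}\ \sup_\mu|u_\mu(x)|,
\end{equation}
where $\mu$ runs over the measures on $K$ with $\|\mu\|\le1$ and $M_n(\mu)=0$ for $|n|\le p$. We must therefore find how strongly a source with vanishing moments can radiate.

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $p$, $k$, $T$ or the quadtrees. We put $N=p+k+2$ and absorb constant factors into $N^C$.

\section{Bounds on $d_p(K,X)$}
In this section $K$ and $L$ are compact convex sets with $0\in\operatorname{int}K$ and $K\subset\operatorname{int}L$, and
$$\tfrac32L\setminus L\subset X\subset\CC\setminus\operatorname{int}L.$$
Constants may depend on $K$ and $L$. Let $h_K(\theta)=\max_{y\in K}\re(ye^{-\ii\theta})$ and $r=\min h_K>0$. Writing $w=e^{\tau+\ii\theta}$, we define
$$Q_K(w)=h_K(\theta)\sinh\tau\quad(|w|\ge1),\qquad Q_K(w)=0\quad(|w|\le1).$$
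This function is Lipschitz on $\CC$. It is subharmonic, since $h_K+h_K''$ is a positive measure and
\begin{equation}\label{lap}
(\partial_\tau^2+\partial_\theta^2)Q_K=h_K(\theta)\delta(\tau)+(h_K+h_K'')\max(\sinh\tau,0).
\end{equation}
Put $\varrho=1+1/k$. On $|w|=\varrho$ we have $\frac12\le k\sinh\tau\le1$, so $kQ_K\le kQ_L\le C$ there.

Let $w^*=-1/\bar w$ and $F^*(w)=\overline{F(w^*)}$. We have
$$|e_y(w)|=|e_y(w^*)|=\exp\big(k\sinh\tau\,\re(ye^{-\ii\theta})\big),$$
so a measure $\mu$ on $K$ satisfies
\begin{equation}\label{growth}
|F_\mu|,\ |F_\mu^*|\le\|\mu\|e^{kQ_K},\qquad |w|\ge1.
\end{equation}
Every $F=\sum c_nw^n$ holomorphic in $\CC\setminus\{0\}$ splits as $F=c_0+F_1+F_2^*$, where $F_1,F_2$ are entire and vanish at $0$. If $|F|,|F^*|\le A$ on $|w|=\varrho$, then $|c_n|\le A\varrho^{-|n|}$ and $\sum|c_n|\le(1+2k)A$. Hence
\begin{equation}\label{split}
\begin{aligned}
|F_1|,\ |F_2|&\le2NA&&(|w|\le1),\\
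|F_1-F|,\ |F_2-F^*|&\le2NA&&(|w|\ge1).
\end{aligned}
\end{equation}

The first three lemmas give a converse of \eqref{growth}. Paley--Wiener theorems of this kind are known for far fields \cite{KS}, and the Sommerfeld integral used below is classical. We include the proofs because we need polynomial dependence on $N$.

\begin{lemma}\label{som}
Let $F$ be entire, with $F(0)=0$ and $|F(w)|\le A(1+k|w|)^2e^{kQ_K(w)}$. Let $\sum c_nw^n$ be either $F$ or $F^*$. There is a solution $u$ of the Helmholtz equation in $\CC\setminus K$ which equals $\sum c_n\cH_n(x)$ for large $|x|$. If $t=\re(xe^{-\ii\alpha})>h_K(\alpha)$, then
\begin{equation}\label{ubound}
|u(x)|\le2\max_{|w|=\varrho}|F|+\int_{1/2}^\infty|F(e^{\tau+\ii\alpha})|e^{-ts}\,\dd s,\qquad s=k\sinh\tau.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_\alpha$ run radially from $0$ to $-e^{\ii\alpha}$, counterclockwise along the unit circle to $e^{\ii\alpha}$, and radially to $\infty$. On this path $|e_{-x}(w)|=e^{-tk\sinh|\tau|}$. Therefore
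$$u(x)=\frac1{\pi\ii}\int_{\Gamma_\alpha}\Big(\sum c_nw^n\Big)e_{-x}(w)\frac{\dd w}w$$
converges and solves the Helmholtz equation in the half-plane $t>h_K(\alpha)$. For $x\notin K$ the permitted angles $\alpha$ form a nonempty open arc. On compact subarcs the integrand decays uniformly at both ends of the path, so by Cauchy's theorem $u(x)$ does not depend on $\alpha$.

The sum $\sum|c_n||w|^n$ grows at most exponentially in $|w|+|w|^{-1}$. For large $|x|$ we may thus take $\alpha=\arg x$ and integrate term by term. The substitution $w=-e^{z+\ii\alpha}$ and the formula
$$H_{-n}(k|x|)=\frac1{\pi\ii}\int_{-\infty}^{\infty+\pi\ii}e^{k|x|\sinh z+nz}\,\dd z$$
of \cite[\S10.9]{DLMF} show that $w^n$ contributes $\cH_n(x)$.

To prove \eqref{ubound} for $F$, note that the part of $\Gamma_\alpha$ in $|w|\le\varrho$ has length $\varrho+\pi$. There $|F(w)/w|\le\varrho^{-1}\max_{|w|=\varrho}|F|$ by Schwarz's lemma. On the remaining ray, $s\ge\frac12$ and $\dd\tau\le2\,\dd s$. The same estimate holds for $F^*$, because $w\mapsto w^*$ exchanges the two rays of $\Gamma_\alpha$ and preserves the unit circle, $|e_{-x}|$ and $|\dd w/w|$.
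\end{proof}

The next lemma turns a field into a source.

\begin{lemma}\label{cut}
Let $u$ solve the Helmholtz equation outside a compact convex set $K'\subset L$, with $u=\sum c_n\cH_n$ for large $|x|$. Let $0<\epsilon\le1/N$. There is a measure $\mu$, supported within distance $3\epsilon$ of $K'$, with $M_n(\mu)=c_n$ for all $n$ and
$$\|\mu\|\le C\epsilon^{-2}\max\{|u(x)|:\epsilon\le\operatorname{dist}(x,K')\le4\epsilon\}.$$
\end{lemma}
\begin{proof}
Take a smooth $\chi$ which is $0$ within distance $2\epsilon$ of $K'$ and $1$ beyond distance $3\epsilon$, with $|\nabla\chi|\le C\epsilon^{-1}$ and $|\Delta\chi|\le C\epsilon^{-2}$. Let $4\ii\mu$ have the density
$$(\Delta+k^2)(\chi u)=2\nabla\chi\cdot\nabla u+u\Delta\chi.$$
Green's formula on a large disc and the Wronskian $J_nH_n'-J_n'H_n=2\ii/(\pi z)$ give $M_n(\mu)=c_n$. Since $k\epsilon\le1$, the interior gradient estimate gives $|\nabla u(x)|\le C\epsilon^{-1}\max_{|x'-x|\le\epsilon}|u(x')|$. The bound on $\|\mu\|$ follows.
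\end{proof}

\begin{lemma}\label{pw}
Let $F$ be holomorphic in $\CC\setminus\{0\}$, and suppose that
$$|F(w)|,\ |F^*(w)|\le(1+k|w|)^2e^{(1-1/N)kQ_K(w)},\qquad|w|\ge1.$$
Then $F=F_\mu$ for a measure $\mu$ on $K$ with $\|\mu\|\le N^C$.
\end{lemma}
\begin{proof}
Let $K'=(1-1/N)K$ and $\epsilon=\min(r/4,1)/N$. The $4\epsilon$-neighborhood of $K'$ lies in $K$. By \eqref{split}, $F_1$ and $F_2$ satisfy the hypothesis of Lemma \ref{som} for $K'$, with $A=N^C$. If $\operatorname{dist}(x,K')\ge\epsilon$, we can choose $\alpha$ with $t\ge h_{K'}(\alpha)+\epsilon$. Since $k|w|\le2s+k$, \eqref{ubound} bounds the fields of $F_1$ and $F_2^*$ at $x$ by $N^C$. Apply Lemma \ref{cut} to their sum, and add a point mass $c_0$ at the origin, where $|c_0|\le CN^2$.
\end{proof}

We now define the exponent. For $\kappa>0$, call a function $V$ \emph{$\kappa$-admissible} if $V\le Q_K$ and $V-\kappa\ln|w|$ extends to a subharmonic function on $\CC$. Since $Q_K\ge\frac r2(|w|-1)$ and $\ln t\le t-1$, one such function is
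$$V_\kappa(w)=\kappa\ln\frac{|w|}{1+2\kappa/r}.$$
By the maximum principle, the functions $V-\kappa\ln|w|$ are locally uniformly bounded above. The upper regularization of their supremum is subharmonic, and $Q_K$ is continuous. Hence there is a largest $\kappa$-admissible function $U_\kappa$. Envelopes with a prescribed pole of this kind occur in the theory of Hele-Shaw flow \cite{RWN}. Put
\begin{equation}\label{Lambda}
\Lambda(\kappa)=\min_{|w|\ge1}\big(Q_L(w)-U_\kappa(w)\big).
\end{equation}
The minimum exists because $U_\kappa$ is upper semicontinuous and $Q_L-U_\kappa\ge c\sinh\tau$. The function $\Lambda$ is nonnegative and nondecreasing. Comparison with $V_\kappa$ at $|w|=1+2\kappa/r$ gives $\Lambda(\kappa)\le C(1+\kappa)$.

We shall use two published results, valid for any subharmonic $\varphi\not\equiv-\infty$ on $\CC$. Here $\dd A$ is area measure.
\begin{itemize}
\item[(OT)] If $\varphi(0)>-\infty$, there is an entire $f$ with $f(0)=e^{\varphi(0)}$ such that $\int|f|^2e^{-2\varphi}(1+|z|^2)^{-2}\dd A$ is at most an absolute constant. This is the Ohsawa--Takegoshi theorem in the form of Ref.~\cite{Ohs}.
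\item[(H)] If $\int|g|^2e^{-2\varphi}\dd A<\infty$, the equation $\bar\partial v=g$ has a solution with $\int|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\dd A\le\int|g|^2e^{-2\varphi}\dd A$ \cite[Theorem 4.4.2]{Hor}.
\end{itemize}
The use of (OT) to attain a subharmonic weight at one point follows Demailly \cite{Dem}. We can now bound $d_p$ from both sides.

\begin{theorem}\label{main}
For all $k>0$ and all integers $p\ge0$, with $\kappa=(p+1)/k$,
$$N^{-C}e^{-k\Lambda(\kappa)}\le d_p(K,X)\le N^Ce^{-k\Lambda(\kappa)}.$$
\end{theorem}
\begin{proof}
Write $U=U_\kappa$ and $\Lambda=\Lambda(\kappa)$. Note that $k\Lambda\le CN$.

(1). We first prove the upper bound. Let $\mu$ be as in \eqref{dual}. Then $F_\mu=F_1+F_2^*$, where $F_1$ and $F_2$ vanish to order at least $p+1$ at $0$. By \eqref{growth} and \eqref{split}, $|F_j|\le CNe^{kQ_K}$ on $\CC$. Thus $k^{-1}\ln(|F_j|/(CN))$ is $\kappa$-admissible unless $F_j=0$, and so
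$$|F_j|\le CNe^{kU}.$$
For $x\in X$, choose $\alpha$ with $t\ge h_L(\alpha)$. On $|w|=\varrho$ we have $kU\le C-k\Lambda$. On the ray in \eqref{ubound} we have $kU-ts\le-\max(k\Lambda,cs)$. By \eqref{graf} and analytic continuation, $u_\mu$ is the sum of the fields of $F_1$ and $F_2^*$ given by Lemma \ref{som}. Therefore
$$|u_\mu(x)|\le CN(1+k\Lambda)e^{-k\Lambda}\le CN^2e^{-k\Lambda}.$$

(2). For the lower bound, we choose $w_1$ with
\begin{equation}\label{w1}
k(Q_L-U)(w_1)\le k\Lambda+C,\qquad \varrho\le|w_1|\le CN/k.
\end{equation}
To do so, take a minimizer in \eqref{Lambda}. If its modulus is less than $\varrho$, replace it by a maximum point of $U$ on $|w|=\varrho$, which does not decrease $U$. The last inequality in \eqref{w1} follows from the first and from $Q_L-U\ge c\sinh\tau$.

The function $\phi=(1-2/N)U+V_{2\kappa}/N$ is $\kappa$-admissible and satisfies $\phi\le(1-1/N)Q_K$. By \eqref{w1}, $kU(w_1)\le CN$ and
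$$kV_{2\kappa}(w_1)\ge2(p+1)\ln\frac{k+1}{k+4(p+1)/r}\ge-CN\ln N.$$
Hence $k\phi(w_1)\ge kU(w_1)-C\ln N$.

Apply (OT) to $k\phi$ in the variable $z=k(w-w_1)$. We obtain an entire $F$ with $F(w_1)=e^{k\phi(w_1)}$ and
$$\int\frac{|F(w)|^2e^{-2k\phi(w)}}{(1+k^2|w-w_1|^2)^2}\,k^2\dd A\le C.$$
Near $0$ we have $k\phi\le(p+1)\ln|w|+O(1)$, so $F$ vanishes there to order at least $p+1$. The mean value inequality on discs of radius $1/k$ and the Lipschitz continuity of $Q_K$ give
$$|F(w)|\le N^C(1+k|w|)^2e^{(1-1/N)kQ_K(w)},\qquad w\in\CC.$$
In particular $|F^*|\le N^C$ for $|w|\ge1$. By Lemma \ref{pw}, $F=F_\mu$ for a measure on $K$ with $\|\mu\|\le N^C$. Its moments vanish for $n\le p$, so $|u_\mu|\le N^Cd_p(K,X)$ on $X$.

Now apply Lemma \ref{cut} to $u_\mu$, with $K'=L$ and $\epsilon=c/N$. This gives a measure $\mu'$ within distance $C/N$ of $L$, with $F_{\mu'}=F$ and $\|\mu'\|\le N^Cd_p(K,X)$. Since $k|w_1|\le CN$,
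$$N^{-C}e^{kU(w_1)}\le|F_{\mu'}(w_1)|\le N^Cd_p(K,X)\,e^{kQ_L(w_1)}.$$
Together with \eqref{w1}, this proves the lower bound.
\end{proof}

By Theorem \ref{main}, exponential convergence at high frequency starts at the ratio
$$\kappa^*(K)=\inf\{\kappa:\Lambda(\kappa)>0\}.$$
We have $\Lambda(\kappa)>0$ exactly when $U_\kappa<0$ on the unit circle, so $\kappa^*(K)$ does not depend on $L$. The next theorem compares it with the two rules mentioned in the introduction.

\begin{theorem}\label{strict}
If $K$ is not a disc centered at $0$, and $|\partial K|$ is its perimeter, then
$$\frac{|\partial K|}{2\pi}<\kappa^*(K)<\max_{y\in K}|y|.$$
\end{theorem}
\begin{proof}
The outer quantities are the mean $\bar h$ and the maximum $h_+$ of the nonconstant function $h_K$.

Bound $U_\kappa-\kappa\ln|w|$ by its Poisson integral over $|w|=e^\tau$. At points of the unit circle the Poisson kernel is at least $\tanh(\tau/2)$, so
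$$U_\kappa(e^{\ii\theta})\le\big(h_+-(h_+-\bar h)\tanh(\tau/2)\big)\sinh\tau-\kappa\tau.$$
For $\kappa=h_+$ and a small $\tau>0$ the right side is negative. It remains negative for slightly smaller $\kappa$, which proves the second inequality.

Let $\nu_0$ and $\nu_1$ be the restrictions of the measure $\Delta Q_K/(2\pi)$ to $|w|=1$ and to $2\le|w|\le3$. By \eqref{lap}, $\dd\nu_0=h_K\,\dd\theta/(2\pi)$ and $\nu_1\ne0$. Their logarithmic potentials are continuous, because each potential and its difference from the continuous function $Q_K$ are both upper semicontinuous. Let $\Phi_j(w)=\int\ln|1-z/w|\,\dd\nu_j(z)$.

The function $\Phi_0$ is harmonic and nonconstant in $|w|>1$, including $\infty$. Its minimum on $2\le|w|\le3$ therefore exceeds its minimum on $|w|=1$. The same is true of $\Phi=\Phi_0+\eta\Phi_1$ for small $\eta>0$. Off these two sets $\Phi$ is harmonic, except at $0$, where it tends to $+\infty$. So its global minimum is attained on the unit circle. Then $Q_K-\Phi+\min\Phi$ is admissible for $\kappa=\bar h+\eta\|\nu_1\|$ and vanishes at a point of that circle. This proves the first inequality.
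\end{proof}

\section{Least error of the FMM}
From now on $K=S$ and $Q=Q_S$, so that $h_S(\theta)=|\cos\theta|+|\sin\theta|$. We write $\Lambda_D$ for the function \eqref{Lambda} with $L=DS$.

\subsection{Error of the translation chain}
The truncated M2M and L2L translations are not exact, and an arbitrary matrix $T$ might amplify their errors or exploit them. The following lemma excludes both possibilities.

\begin{lemma}\label{chain}
If $p\ge k$, then for every $B\in\mathcal B_D$, every matrix $T$ and all quadtrees,
$$|E(B,T)-E_0(B,T)|\le C(0.92)^pE_0(B,T).$$
\end{lemma}
\begin{proof}
(1). We first bound the error of the moments. For $m\ge p+1$, the function $J_m$ is positive and increasing on $(0,k]$. From $(z^{m+1}J_{m+1})'=z^{m+1}J_m$ we get $J_{m+1}(z)\le zJ_m(z)/m$ there. Hence $zJ_m'/J_m\ge m-z^2/m$, and integration gives
$$J_m(kt)\le\big(te^{(1-t^2)/2}\big)^mJ_m(k),\qquad0\le t\le1.$$
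The bound on $J_{m+1}/J_m$ also gives $\|(I-P)\bJ(z)\|_2\le2J_{p+1}(k|z|)$ for $|z|\le2^{-1/2}$.

Now $|y-z_i|\le2^{1/2-i}$, and $te^{(1-t^2)/2}\le\min(0.91,2t)$ for $t\le2^{-1/2}$. Put $j_n=\max_{[0,k]}|J_n|$ and $\delta_S(y)=\bM_S(y)-P\bJ(y)$. Since the operators $PW_z$ are contractions, telescoping yields
\begin{equation}\label{delta}
\|\delta_S(y)\|_2\le\sum_{i=1}^l\|(I-P)\bJ(y-z_i)\|_2\le C(0.91)^pj_{p+1}.
\end{equation}
The same bound holds for $\delta_B(x)=\bM_B(x)-P\bJ(x-x_c)$, with $j_n'=\max_{[0,\sigma k]}|J_n|$ in place of $j_n$.

(2). Next we bound $T$ in terms of $E_0=E_0(B,T)$. For $0\le n\le p$ and $m=p+1-n$ we have \cite[\S10.22]{DLMF}
$$J_{p+1}(z)=\int_0^zJ_n(z-t)\frac{mJ_m(t)}t\,\dd t.$$
Since $|mJ_m(t)/t|=\frac12|J_{m-1}(t)+J_{m+1}(t)|\le1$, it follows that $j_{p+1}\le kj_n$ and $j'_{p+1}\le kj'_n$ for $|n|\le p$.

Extend $T$ by zeros, fix $x\in B$, and let $(a_n)=\bJ(x-x_c)^{\mathsf T}T$. Take Fourier coefficients of the error on the circles $|y|=t\le1$. By \eqref{graf},
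$$|\cH_n(x)-a_n|\,j_n\le E_0,\qquad n\in\mathbb Z.$$
In particular $|\cH_{p+1}(x)|\le E_0/j_{p+1}$. As $|H_n|$ increases with $|n|$ \cite[Lemma 3]{Meng}, we obtain $|a_n|\le(1+k)E_0/j_{p+1}$. In the same way, the entries of $T\bJ(y)$ are at most $(1+k)E_0/j'_{p+1}$ for $y\in S$. Fourier coefficients in both variables give
$$\big|(-1)^m\cH_{m+n}(x_c)-T_{mn}\big|\,j_m'j_n\le E_0,\qquad m,n\in\mathbb Z.$$
Using the case $m=n=p+1$ as before, we find $|T_{mn}|\le(1+k^2)E_0/(j'_{p+1}j_{p+1})$.

(3). The outputs with and without subdivision differ by
$$\bJ(x-x_c)^{\mathsf T}T\delta_S(y)+\delta_B(x)^{\mathsf T}T\bJ(y)+\delta_B(x)^{\mathsf T}T\delta_S(y).$$
By \eqref{delta}, step (2) and $k\le p$, this is at most $Cp^3(0.91)^pE_0$ in modulus.
\end{proof}

Combining this lemma with Theorem \ref{main} determines the least error.

\begin{theorem}\label{fmm}
There are absolute constants $C$ and $p_0$ such that, for $D\in\{2,3\}$, $k>0$, $p\ge\max(k,p_0)$ and all quadtrees,
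$$p^{-C}e^{-k\Lambda_D(\kappa)}\le\cE_D(p,k)\le p^Ce^{-k\Lambda_D(\kappa)},\qquad\kappa=\frac{p+1}k.$$
The upper bound is achieved by matrices that depend only on $B$, $p$ and $k$.
\end{theorem}
\begin{proof}
By Lemma \ref{chain} we may replace $E$ by $E_0$. For fixed $x$ the output is then a function of $y$ in $\mathcal P_p$. Theorem \ref{main}, with $X$ the union of the boxes in $\mathcal B_D$, gives the lower bound.

Choose $2p+1$ points $y_i\in S$ that maximize $|\det(\cJ_n(y_i))|$. By Cramer's rule the Lagrange basis of $\mathcal P_p$ for these points is bounded by $1$ on $S$. So the interpolation operator $I_S$ has norm at most $2p+1$. Define $I_B$ similarly on $B$, using the functions $\cJ_m(x-x_c)$. Let $f(x,y)=H_0(k|x-y|)$, and let $T$ be the coefficient matrix of $I_BI_Sf$. We have
$$f-I_BI_Sf=(f-I_Bf)+I_B(f-I_Sf).$$
The box $S$ lies outside the interior of $x_c+3\sigma S$. Apply Theorem \ref{main} to $S$ and, after scaling, to $B$. This gives
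$$E_0(B,T)\le p^C\big(e^{-\sigma k\Lambda_3(\kappa/\sigma)}+e^{-k\Lambda_D(\kappa)}\big).$$
Finally, $(1-\sigma)Q+\sigma U_{\kappa/\sigma}$ is $\kappa$-admissible. Hence $DQ-U_\kappa\le\sigma(3Q-U_{\kappa/\sigma})$, and so $\Lambda_D(\kappa)\le\sigma\Lambda_3(\kappa/\sigma)$.
\end{proof}

\subsection{The exponent for square boxes}
We now compute $\Lambda_D$. Let $G=0.83462684\ldots$ be Gauss's constant, so that
\begin{equation}\label{lemn}
\int_0^1\frac{\dd t}{\sqrt{1-t^4}}=\frac{\pi G}2,\qquad
\int_0^1\frac{t\,\dd t}{\sqrt{1-t^4}}=\frac\pi4,\qquad
\int_0^1\frac{t^2\,\dd t}{\sqrt{1-t^4}}=\frac1{2G}.
\end{equation}
For a parameter $R\ge1$ put
$$a=GR,\qquad b=\frac1{\pi GR},\qquad\kappa=a+b,\qquad\zeta=\frac wR.$$
Then $a\ge G>b$, and $\kappa$ increases with $R$. In the right half-plane slit along $[R,\infty)$, define, with principal branches,
\begin{equation}\label{A}
\cU(w)=\frac12\Big(w-\frac1w\Big)+\int_\zeta^1\Big(\frac{Gw}{t^2}-\frac\kappa t+\frac1{\pi Gw}\Big)\frac{\dd t}{\sqrt{1-t^4}}.
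\end{equation}
The bracket in the integral equals $(t-\zeta)(bt-a\zeta)/(\zeta t^2)$, so it vanishes at the lower limit.

We need two other forms of \eqref{A}. The integrals of $t^{-2}$, $t^{-1}$ and $1$ against $(1-t^4)^{-1/2}$ from $\zeta$ to $1$ are, respectively,
$$\frac{\sqrt{1-\zeta^4}}\zeta-\int_\zeta^1\frac{t^2\,\dd t}{\sqrt{1-t^4}},\qquad
\frac12\ln\frac{1+\sqrt{1-\zeta^4}}{\zeta^2},\qquad
\frac{\pi G}2-\int_0^\zeta\frac{\dd t}{\sqrt{1-t^4}}.$$
As $\zeta\to0$ they are $1/\zeta-1/(2G)$, $\ln(\sqrt2/\zeta)$ and $\pi G/2$, up to $o(1)$. Integrating the binomial series term by term, we see that the terms $w$ and $1/w$ in \eqref{A} cancel, and that for $|w|<R$
\begin{equation}\label{series}
\begin{gathered}
\cU(w)=a-b+\kappa\ln\frac w{\sqrt2R}-\sum_{n\ge1}q_nw^{4n},\\
q_n=\frac{\binom{2n}n}{4n\,(4R^4)^n}\Big(\frac a{4n-1}-\frac b{4n+1}\Big).
\end{gathered}
\end{equation}
Equivalently, and then throughout the domain by analytic continuation,
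\begin{equation}\label{B}
\cU(w)=a-b+\kappa\ln\frac w{\sqrt2R}-\int_0^1\frac{(1-t)(a-bt)}{t^2}\Big(\frac1{\sqrt{1-t^4\zeta^4}}-1\Big)\dd t.
\end{equation}
For $0<\theta<\pi/2$ we may instead take the path in \eqref{A} radially to infinity and back along the upper side of $[1,\infty)$, where $\sqrt{1-t^4}=-\ii\sqrt{t^4-1}$. By \eqref{lemn} and the substitution $t\mapsto1/t$,
\begin{equation}\label{Cf}
\cU(w)=\frac12\Big((1-\ii)w-\frac{1+\ii}w\Big)+\frac{\ii\pi\kappa}4+\int_1^\infty\frac{(1-t)(a-bt)}{t^2\sqrt{1-t^4\zeta^4}}\,\dd t.
\end{equation}

By \eqref{B}, $U=\re\cU$ extends to a function with the symmetries of the square, and $U-\kappa\ln|w|$ is harmonic off the four slits $\{w:w^4\in[R^4,\infty)\}$. Put $\omega=e^{\ii\pi/4}$ and
\begin{equation}\label{gamma}
\gamma(\kappa)=-U(\omega)=\kappa\ln(\sqrt2R)-a+b+\sum_{n\ge1}(-1)^nq_n.
\end{equation}
Differentiating \eqref{A} with respect to $\kappa$ gives $\gamma'(\kappa)=\frac12\operatorname{arsinh}R^2>0$.

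The series in \eqref{gamma} alternates and its terms decrease. Eight terms give $\gamma\approx-1.1\times10^{-5}$ at $R=1.2036$ and $\gamma\approx2.2\times10^{-5}$ at $R=1.2037$, with remainders below $2\times10^{-7}$. Thus $\gamma$ has exactly one zero,
$$\kappa_*=1.3214\ldots.$$

\begin{lemma}\label{obst}
For $\kappa\ge\kappa_*$ we have $U_\kappa=U$. For $\kappa=\kappa_*$ we also have $U(w)\le-c|w^4+1|^2$ on $|w|=1$.
\end{lemma}
\begin{proof}
On the slit $w\ge R$ the integral in \eqref{A} is purely imaginary. So $U$ is continuous across the slit and equals $\sinh\tau=Q$ on it. On the upper side, for $w>R$,
$$\partial_\theta U=-\operatorname{Im}(w\,\cU')=\int_1^\zeta\Big(\frac{a\zeta}{t^2}-\frac b\zeta\Big)\frac{\dd t}{\sqrt{t^4-1}}>0.$$
As $U$ is even in $\theta$, it is subharmonic across the slit. The tip is a removable point by continuity. Hence $U-\kappa\ln|w|$ is subharmonic on $\CC$.

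Next consider the unit circle. We have $(1-z)^{-1/2}=\frac1\pi\int_0^\pi(1-z\sin^2s)^{-1}\dd s$. For $0<\rho<1$ the function
$$\re\frac1{1-\rho e^{4\ii\theta}}=\frac12+\frac{1-\rho^2}{2(1-2\rho\cos4\theta+\rho^2)}$$
has a positive derivative with respect to $\cos4\theta$. The weight in \eqref{B} is positive, so
\begin{equation}\label{circle}
U(e^{\ii\theta})\le-\gamma(\kappa)-c_\kappa(1+\cos4\theta)
\end{equation}
with $c_\kappa>0$. This proves the second claim. For $\kappa\ge\kappa_*$ it gives $U\le0$ on the unit circle, and hence on the unit disc.

For $1\le w\le R$ the bracket in \eqref{A} is nonpositive, since $a\zeta=Gw>b$. So $U\le Q$ on this segment. By \eqref{Cf}, $U-Q$ is harmonic in $\{|w|>1,\ 0<\theta<\pi/2\}$ and is $O(|w|^{-2})$ at infinity. The maximum principle and symmetry now give $U\le Q$ everywhere, so $U$ is $\kappa$-admissible.

If $V$ is also $\kappa$-admissible, then $V-U$ is subharmonic off the slits, including at $0$. It is at most $Q-U$, which tends to $0$ at the slits and at infinity. Hence $V\le U$.
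\end{proof}

This gives the exponent at every frequency.

\begin{theorem}\label{expl}
Let $D\in\{2,3\}$. Then $\Lambda_D(\kappa)=0$ for $\kappa\le\kappa_*$, while for $\kappa>\kappa_*$
\begin{equation}\label{formula}
\Lambda_D(\kappa)=\min\Big\{\gamma(\kappa),\ \min_{1\le w\le R}\Big[\frac D2\Big(w-\frac1w\Big)-\cU(w)\Big]\Big\}>0.
\end{equation}
As $\kappa\to\infty$, $\Lambda_D(\kappa)=g_D\kappa+O(1/\kappa)$, where
\begin{equation}\label{gD}
\int_0^{g_D}\sqrt{\cosh2s}\,\dd s=\frac{D-1}{2G}.
\end{equation}
Consequently, for each $k_0>0$ and as $p\to\infty$,
$$\ln\cE_D(p,k)=-g_Dp+O(\ln p),$$
uniformly in $0<k\le k_0$ and in the quadtrees.
\end{theorem}
\begin{proof}
Let $\kappa\ge\kappa_*$. The function $DQ-U$ is harmonic in $\{|w|>1,\ 0<\theta<\pi/2\}$ and tends to $+\infty$ at infinity, so its minimum lies on the boundary. On the arc its minimum is $\gamma(\kappa)$ by \eqref{circle}. On the slit it equals $(D-1)\sinh\tau$, which increases. This proves the equality in \eqref{formula}. The inner minimum is positive, because $U(1)<0$ and $U\le Q$. In particular $\Lambda_D(\kappa_*)=0$, and monotonicity settles $\kappa<\kappa_*$.

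By \eqref{A}, the square bracket in \eqref{formula} equals $af(\zeta)+O(1/(R\zeta))$, where
$$f(\zeta)=\frac{(D-1)\zeta}{2G}+\int_\zeta^1\frac{t-\zeta}{t^2\sqrt{1-t^4}}\,\dd t.$$
The function $f$ is strictly convex on $(0,1]$. Its minimum is at the point $\zeta_D\in(0,1)$ with
$$\int_{\zeta_D}^1\frac{\dd t}{t^2\sqrt{1-t^4}}=\frac{D-1}{2G},\qquad\text{and then}\qquad f(\zeta_D)=\int_{\zeta_D}^1\frac{\dd t}{t\sqrt{1-t^4}}.$$
The substitution $t^{-2}=\cosh2s$ shows that $f(\zeta_D)=g_D$.

Since $R\zeta\ge1$, the error term is bounded. So the minimizing $\zeta$ in \eqref{formula} tends to $\zeta_D$, and near that point the error term is $O(1/\kappa)$. Also $a=\kappa+O(1/\kappa)$ and $\gamma(\kappa)/\kappa\to\infty$. This proves the asymptotic formula. The last claim follows from Theorem \ref{fmm}.
\end{proof}

By the Schwarz--Christoffel formula, $g_D$ is the value at $D$ of the Green function of $\CC\setminus S$ with pole at infinity. The limit $\kappa\to\infty$ thus agrees with the classical Bernstein--Walsh exponent. Table 1 compares $e^{-g_D}$ with the factors of Ref.~\cite{Meng}.

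\begin{center}
Table 1. Convergence factors for bounded $k$.\\[1ex]
\begin{tabular}{|l|c|c|}\hline
 & equal boxes & finer target box\\\hline
bound of \cite{Meng}, whole chain & $0.6009$ & $0.7071$\\\hline
bound of \cite{Meng}, multipole expansion alone & $0.4714$ & $0.7071$\\\hline
whole chain, best M2L matrix & $0.3919$ & $0.5792$\\\hline
\end{tabular}
\end{center}

The best factors are smaller even than those of the multipole expansion alone. A truncated Graf series is adapted to a disc, whereas the matrix of Theorem \ref{fmm} uses the fact that the sources lie in a square.

\subsection{The threshold at high frequency}
Below $\kappa_*$, Theorem \ref{fmm} gives only $\cE_D\ge p^{-C}$. The kernel has size $k^{-1/2}$, so this still allows a small relative error. We exclude it by constructing a source with vanishing moments whose field is a narrow beam. We start from a Gaussian wave packet near a corner, which radiates like a complex source point \cite{Des}.

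\begin{lemma}\label{beam}
Fix $1.37\le\ell<\sqrt2$, $0<\beta\le0.21$ and $D\in\{2,3\}$. Put $\Psi(z)=\ell\sinh z+\beta(\cosh z-1)$. There are a point $x_0\in\partial(DS)$ and, for each large $k$, a measure $\mu_0$ supported in a fixed compact subset of $\operatorname{int}S$, such that $\|\mu_0\|\le1$ and
\begin{gather}
F_{\mu_0}(\omega e^z)=e^{k\Psi(z)}+O(e^{-ck}),\qquad|\re z|\le c,\label{Fbeam}\\
|u_{\mu_0}(x_0)|\ge0.82\,|H_0((D-1)k)|.\label{ubeam}
\end{gather}
\end{lemma}
\begin{proof}
Write $y=(\ell+y_1+\ii y_2)\omega$. The point $\ell\omega$ is interior to $S$. Let $\mu_0$ be the restriction of
$$\frac k{2\pi\beta}\exp\Big(-\frac{k(y_1^2+y_2^2)}{2\beta}+\ii ky_2\Big)\dd y_1\dd y_2$$
to a small fixed disc about that point. We have
$$e_y(\omega e^z)=\exp\big(k(\ell+y_1)\sinh z-\ii ky_2\cosh z\big).$$
The Gaussian integral of this function over the whole plane is $e^{k\Psi(z)}$. The part outside the disc is exponentially small when $|\re z|$ is small. This proves \eqref{Fbeam}.

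Let $t=\sqrt2D-\ell$ and $x_0=(\ell+\ii t)\omega$, a point on the upper side of $DS$. Then $|x_0-y|=t-y_2+y_1^2/(2t)+O(|y_1|^3+|y_2|^3)$. Use $H_0(s)\sim\sqrt{2/(\pi s)}\,e^{\ii(s-\pi/4)}$, scale $y_1,y_2$ by $k^{-1/2}$, and apply dominated convergence. We obtain
$$\frac{|u_{\mu_0}(x_0)|}{|H_0((D-1)k)|}\longrightarrow\frac{\sqrt{D-1}}{(t^2+\beta^2)^{1/4}}.$$
We have $t<2.873$ for $D=3$ and $t<1.459$ for $D=2$. In both cases the limit exceeds $0.823$.
\end{proof}

Since $|H_0|$ is decreasing, $|H_0((D-1)k)|$ is the worst error of the matrix $T=0$. The last theorem describes both sides of the threshold, and the price of going below $\sqrt2$.

\begin{theorem}\label{thr}
Let $D\in\{2,3\}$. The following statements hold for all quadtrees.
\begin{itemize}
\item[\rm(i)] If $p\ge\max(\kappa_*k,p_0)$, then $\cE_D(p,k)\le p^Ce^{-c(p-\kappa_*k)}$.
\item[\rm(ii)] Fix $1<\kappa_1<\kappa_*$. If $k$ is sufficiently large and $k\le p\le\kappa_1k$, then
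$$\cE_D(p,k)\ge\tfrac45|H_0((D-1)k)|.$$
\item[\rm(iii)] Fix $1<\kappa_2<\sqrt2$. Let $k$ be sufficiently large and $k\le p\le\kappa_2k$. If $E(B,T_B)\le\frac45|H_0((D-1)k)|$ for all $B\in\mathcal B_D$, then some $T_B$ has an entry of modulus at least $e^{ck}$, where $c>0$ depends on $\kappa_2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i). The inner minimum in \eqref{formula} is continuous in $\kappa$ and positive at $\kappa_*$. So $\Lambda_D=\gamma\ge c(\kappa-\kappa_*)$ just above $\kappa_*$. By monotonicity and $\Lambda_D(\kappa)\sim g_D\kappa$, the inequality $\Lambda_D\ge c(\kappa-\kappa_*)$ holds for all $\kappa\ge\kappa_*$ with a smaller $c$. Now apply Theorem \ref{fmm}.

(ii). Here constants may depend on $\kappa_1$. Let $U=U_{\kappa_*}$. By \eqref{series},
$$U(\omega e^z)=\re\big(\ell_*z+\tfrac12\beta z^2\big)+O(|z|^3),$$
where, summing alternating series with decreasing terms,
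$$\ell_*=\kappa_*-\sum_{n\ge1}(-1)^n4nq_n=1.378\ldots,\qquad\beta=-\sum_{n\ge1}(-1)^n16n^2q_n=0.204\ldots.$$
Fix $0<\delta<\min(\kappa_*-\kappa_1,0.008)$. Take $\mu_0$ from Lemma \ref{beam} with this $\beta$ and with $\ell=\ell_*-\delta$. We shall remove its low moments by an exponentially small correction.

We first construct a weight. The function $\psi(w)=\ln(1+|w^4+1|^2)$ is subharmonic, and $|\partial_\tau\psi|\le C$. The function $Q-U$ is nonnegative and Lipschitz near the unit circle. On that circle it is at least $c\psi$, by Lemma \ref{obst}. Hence $c\psi\le Q-U+C\tau$ for $\tau\ge0$. For a small fixed $\eta>0$, the function
$$\phi=U-\delta\ln|w|+\eta\psi$$
therefore satisfies $\phi\le Q$ for $|w|\ge1$, and by the maximum principle also for $|w|<1$. So $\phi$ is $(\kappa_*-\delta)$-admissible. Moreover,
$$\phi(\omega e^z)-\re\Psi(z)=16\eta|z|^2+O(|z|^3).$$

Let $\chi$ be a fixed smooth cutoff, equal to $1$ near $\omega$ and supported in a sufficiently small disc about $\omega$. By \eqref{Fbeam} and $\phi(\omega)=0$, we have $|F_{\mu_0}|\le Ce^{k\phi-ck}$ on the support of $\nabla\chi$. Put $k'=(1-1/N)k$, so that $k-k'\le1$. By (H), the equation $\bar\partial v=F_{\mu_0}\bar\partial\chi$ has a solution with
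$$\int|v|^2e^{-2k'\phi}(1+|w|^2)^{-2}\dd A\le Ce^{-ck}.$$
Then $F=\chi F_{\mu_0}-v$ is entire. It vanishes to order at least $p+1$ at $0$, because $F=-v$ near $0$ and $k'(\kappa_*-\delta)\ge p+1$ for large $k$.

We next estimate $F_{\mu_0}-F=(1-\chi)F_{\mu_0}+v$. With $\widehat Q(w)=Q(w)+Q(w^*)$, we have
$$|(1-\chi)F_{\mu_0}|\le Ce^{k'\widehat Q-ck},\qquad w\ne0.$$
On a thin fixed annulus about the unit circle this follows from \eqref{Fbeam}, since $\re\Psi<0$ on that circle away from $\omega$. Outside the annulus $\widehat Q\ge c$, and $|F_{\mu_0}|\le e^{(1-c)k\widehat Q}$ because $\mu_0$ is supported in $(1-c)S$.

Apply the mean value inequality on discs of radius $1/k$, to $F_{\mu_0}-F$ when $|w|\ge\frac12$, and to $v$ when $|w|<\frac12$. Both functions are holomorphic on the discs in question. We get
$$|F_{\mu_0}-F|\le Ce^{-ck}(1+|w|)^2e^{k'\widehat Q},\qquad w\ne0.$$
By Lemma \ref{pw}, $F_{\mu_0}-F=F_\nu$ for a measure $\nu$ on $S$ with $\|\nu\|\le N^Ce^{-ck}$.

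The measure $\mu=\mu_0-\nu$ satisfies $F_\mu=F$, so its moments vanish for $|n|\le p$. Let $B\in\mathcal B_D$ contain $x_0$. By \eqref{ubeam}, for large $k$ every matrix $T$ satisfies
$$E_0(B,T)\ge\frac{|u_\mu(x_0)|}{\|\mu\|}\ge0.81\,|H_0((D-1)k)|.$$
Lemma \ref{chain} completes the proof of (ii).

(iii). Take $\mu_0$ from Lemma \ref{beam} with $\ell>\kappa_2$ and $\beta=0.2$. For small $\epsilon>0$, the maximum of $\re\Psi$ on $\re z=-\epsilon$ is $\Psi(-\epsilon)=-\ell\epsilon+O(\epsilon^2)$. By \eqref{Fbeam}, Cauchy's estimate on $|w|=e^{-\epsilon}$ gives $|M_n(\mu_0)|\le Ce^{-ck}$ for $|n|\le\kappa_2k$. On the other hand, let $B$ contain $x_0$. Then \eqref{ubeam}, the hypothesis and Lemma \ref{chain} give
$$\Big|\sum_{|m|,|n|\le p}\cJ_m(x_0-x_c)(T_B)_{mn}M_n(\mu_0)\Big|\ge ck^{-1/2}.$$
As $|\cJ_m|\le1$, some entry of $T_B$ is exponentially large.
\end{proof}

By (i), for $k\ge2$ an error $\varepsilon<1$ is reached with $p=\kappa_*k+O(\ln(k/\varepsilon))$. Compared with the usual rule, the leading constant is smaller and the margin is logarithmic in $k$. By (ii), the leading constant cannot be lowered within the range $p\ge k$.

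\section{Conclusion and discussion}
For large $p\ge k$ we have determined, up to a power of $p$, the least worst-case error that the translation chain of Ref.~\cite{Meng} can reach through the choice of its M2L matrix. One function $\Lambda_D$ describes all frequencies. Its slope at infinity gives the convergence factors $0.3919\ldots$ and $0.5792\ldots$, and it vanishes exactly up to $p/k=1.3214\ldots$. For every convex body other than a centered disc, the corresponding approximation threshold lies strictly between the perimeter rule and the circumradius rule.

The results concern the single-layer kernel in exact arithmetic, and we have not optimized the power of $p$. The lower bounds apply to the Bessel expansions of Section 2, and do not restrict methods that use other expansion functions. The matrices of Theorem \ref{fmm} have the size of the standard ones and can be precomputed, but they need not have the convolution structure that allows the use of the FFT. By Theorem \ref{thr}(iii), their entries must also be exponentially large when $p/k$ is fixed between $\kappa_*$ and $\sqrt2$. It remains open what the best exponent is for matrices with convolution structure, or with a prescribed bound on their entries.

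\end{document}
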